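\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\db}{\hat{\mathrm d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Maximum Principle for Forward-Backward Doubly Stochastic Control Systems Can Fail beyond Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far two results of Zhang and Shi on monotone forward-backward doubly stochastic control systems with uncontrolled diffusions can be improved. Their maximum principle holds for costs of quadratic growth. For every $p>2$ we construct a linear system, with scalar states, constant state coefficients and a bounded random gain in front of a bounded control, in which every control that moves the state gives $\E|Y_0|^p=\infty$. For a convex cost of growth $p$, the unique optimal control then violates the maximum principle. Two-dimensional Brownian motions suffice, and with five-dimensional ones the usual contraction condition can be met as well. The mean square remainder of the spike variation, bounded by Zhang and Shi by $C\varepsilon^{3/2}$, is $o(\varepsilon^2)$ at almost every spike time. For every $\delta>0$ we give a scalar system with smooth deterministic coefficients for which it is not $O(\varepsilon^{2+\delta})$.
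\end{abstract}

\section{Introduction}

A stochastic maximum principle is proved by perturbing an optimal control and estimating moments of the perturbed state. For a forward It\^o equation with Lipschitz coefficients and bounded controls all moments are finite, so polynomial growth of the cost does no harm. Higher moments are also the basis of the general maximum principle of Peng \cite{Peng}. Xu \cite{Xu} and Shi and Wu \cite{SW} treated forward-backward systems with uncontrolled diffusion. Hu, Ji and Xue \cite{HJX} treated fully coupled systems with controlled diffusion, under assumptions which provide $L^p$ estimates with $p>2$. Such estimates are proved under various conditions in \cite{LW,MWZZ,MY}.

Pardoux and Peng \cite{PP} introduced backward doubly stochastic differential equations (BDSDEs), which contain a forward It\^o integral $\dd W$ and a backward It\^o integral $\db B$. They solved them when the integrand of $\db B$ is a strict contraction in $Z$, and obtained $L^p$ estimates under a further condition; see also \cite{QT}. Han, Peng and Wu \cite{HPW} studied their control. Peng and Shi \cite{PS} coupled two such equations into a forward-backward doubly stochastic differential equation (FBDSDE). Zhang and Shi \cite{ZS} considered the control system
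\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd y_t&=f(t,\zeta_t,v_t)\,\dd t+g(t,\zeta_t)\,\dd W_t-z_t\,\db B_t, & y_0&=x,\\
\dd Y_t&=-F(t,\zeta_t,v_t)\,\dd t-G(t,\zeta_t)\,\db B_t+Z_t\,\dd W_t, & Y_T&=h(y_T),
\end{aligned}
\right.
\end{equation}
where $\zeta=(y,Y,z,Z)$ and $y,Y$ are scalar, with the cost
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T\ell(t,\zeta_t,v_t)\,\dd t+\Phi(y_T)+\gamma(Y_0)\Big].
\end{equation}
Under a monotonicity condition they bounded the mean square remainder of a spike variation of length $\varepsilon$ by $C\varepsilon^{3/2}$ \cite[Lemma 8]{ZS}. They obtained the maximum principle for an arbitrary control domain and for costs with bounded derivatives \cite[Theorem 10]{ZS}. In \cite{ZS2} they allowed quadratic growth when the control domain is convex.

Here we show that in both results the best exponent valid for all monotone systems is $2$. The positive half uses standard arguments: the remainder is $o(\varepsilon^2)$ at almost every spike time, and quadratic growth is allowed for any control domain. Our contribution is the negative half.

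\begin{itemize}
\item For every $p>2$ there is a monotone linear system \eqref{state} for which the maximum principle is false for the convex cost
\[
J(v)=\E\Big[|Y_0|^p-\int_0^Tv_t\,\dd t\Big],\qquad v_t\in[0,1].
\]
The optimal control is unique, and the optimal state and the adjoint process are zero. All coefficients are constant except for a bounded random gain in front of $v$. The system can be chosen so that $g$ is a strict contraction in $z$ and $G$ is one in $Z$ (Theorem \ref{main}).
\item For every $\delta>0$ there is a monotone system \eqref{state} with smooth deterministic coefficients whose mean square remainder is not $O(\varepsilon^{2+\delta})$ (Theorem \ref{order}). This system does not satisfy the contraction condition, which is not assumed in \cite{ZS}.
\end{itemize}

The closest earlier example is due to Brze\'zniak and Veraar \cite{BV}. They found a stochastic parabolic equation, with the nonlocal operator $(-\Delta)^{1/2}$ in the noise, which is well posed in mean square but not in $L^p$; for parabolic systems see Kim and Lee \cite{KL}. Those results give an infinite moment for \emph{some} data. We need an infinite moment for \emph{every} control that moves the state. The necessary condition then fails because the competitors have infinite cost, as the Euler--Lagrange equation does in the examples of Ball and Mizel \cite{BM}.

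The main difficulty is that the control is an arbitrary adapted process, so the state cannot be computed. We prove a unique continuation property instead. In our first system, if $Y_0\in L^p$, then the conditional mean of $Y-y$ at a later time, given a certain Gaussian variable, is an entire function of that variable. The control acts only when the variable is positive, so this function vanishes on a half-line and hence everywhere. The proof uses Wiener chaos, a Carleman-type weight and Hadamard's three circles theorem.

Section 2 contains the assumptions, and Section 3 the positive results. In Section 4 we construct linear systems without higher moments. Section 5 gives the counterexample to the maximum principle, and Section 6 the lower bound for the remainder.

\section{Statement of the problem}

Let $W$ and $B$ be independent Brownian motions on $[0,T]$ with values in $\R^d$ and $\R^l$. Write $\F^W_{s,t}$ and $\F^B_{s,t}$ for the completed $\sigma$-fields of their increments on $[s,t]$, and put $\F_t=\F^W_{0,t}\vee\F^B_{t,T}$. The space $M^2$ consists of the jointly measurable processes $\phi$ such that $\phi_t$ is $\F_t$-measurable for a.e.\ $t$ and
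\[
\|\phi\|^2=\E\int_0^T|\phi_t|^2\,\dd t<\infty .
\]
The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and matrices carry the operator norm. For a nonempty set $\U\subset\R$, let $\U_{ad}$ be the set of $\U$-valued processes in $M^2$. Put $A=(-F,f,-G,g)$. We use the following assumptions.

\begin{enumerate}
\item[(H1)] $A(t,\zeta,v)$ is jointly measurable, $\F_t$-measurable for fixed $(t,\zeta,v)$ and continuous in $v$, and $|A(t,0,v)|\le C(1+|v|)$.
\item[(H2)] $A$ and $h$ are continuously differentiable in $\zeta$ and $y$, with bounded derivatives.
\item[(H3)] $h$ is nondecreasing, and there is $\mu>0$ such that
\[
\langle A(t,\zeta,v)-A(t,\bar\zeta,v),\zeta-\bar\zeta\rangle\le-\mu|\zeta-\bar\zeta|^2 .
\]
\item[(H4)$_p$] $\ell,\Phi,\gamma$ are deterministic and continuously differentiable in the state variables, $\ell$ is measurable in $t$ and continuous in $v$, and
\begin{gather*}
|\ell(t,0,v)|\le C(1+|v|^2),\qquad |\ell_\zeta(t,\zeta,v)|\le C(1+|\zeta|+|v|),\\
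|\Phi'(y)|+|\gamma'(y)|\le C(1+|y|^{p-1}).
\end{gather*}
\end{enumerate}
In \cite{ZS} the coefficients themselves are also required to be bounded. That is incompatible with (H3), so we keep only the bound on their derivatives.

We use two facts from \cite{PP}. First, a BDSDE whose drift is Lipschitz, whose $\db B$ integrand is a given element of $M^2$, and whose data are square integrable has a unique solution. Second, if $X^1,X^2$ are $\F_t$-adapted, $\E\sup_t|X^i_t|^2<\infty$, and $\dd X^i=a^i\,\dd t+b^i\,\db B+c^i\,\dd W$ with coefficients in $M^2$, then
\begin{equation}\label{ito}
\E[X^1_TX^2_T-X^1_0X^2_0]=\E\int_0^T(X^1a^2+X^2a^1-b^1\cdot b^2+c^1\cdot c^2)\,\dd t .
\end{equation}

The next result is \cite[Proposition 2]{ZS} with a stability estimate added. We include the proof, by the continuation method of \cite{HP,PS}, to show that no contraction condition is needed. For $\phi^f,\phi^F,\phi^g,\phi^G\in M^2$ and $\phi^h\in L^2(\F_T)$ put
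\[
[\phi]^2=\E\Big(\int_0^T(|\phi^f|+|\phi^F|)\,\dd t\Big)^2+\|\phi^g\|^2+\|\phi^G\|^2+\E|\phi^h|^2,
\]
and let $\|\zeta\|_*^2=\|\zeta\|^2+\E\sup_t(|y_t|^2+|Y_t|^2)$.

\begin{proposition}\label{wp}
Under (H1)--(H3), equation \eqref{state} has a unique solution in $M^2$ for each $v\in\U_{ad}$. This remains true if $x\in L^2(\F_0)$, if $h$ is $\F_T$-measurable with $h(0)\in L^2$, and if $\phi$ is added to $(f,F,g,G,h)$. The change $\Delta\zeta$ caused by adding $\phi$ satisfies
\begin{equation}\label{stab}
\|\Delta\zeta\|_*\le C[\phi].
\end{equation}
\end{proposition}

\begin{proof}
The two equations and Doob's inequality give $\|\Delta\zeta\|_*\le C(\|\Delta\zeta\|+[\phi])$. Formula \eqref{ito} for $\Delta y\,\Delta Y$ and (H3) give $\mu\|\Delta\zeta\|^2\le C[\phi]\,\|\Delta\zeta\|_*$. These imply \eqref{stab} and uniqueness.

The same estimate holds, uniformly in $\theta\in[0,1]$, for the coefficients $\theta A-(1-\theta)\zeta$ and $\theta h+(1-\theta)y$. For $\theta=0$ the system reads
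\begin{align*}
\dd(Y-y)&=(Y-y-\phi^F-\phi^f)\,\dd t-\phi^G\,\db B+(2Z-\phi^g)\,\dd W,\\
\dd(Y+y)&=(-Y-y-\phi^F+\phi^f)\,\dd t+\phi^g\,\dd W-(2z+\phi^G)\,\db B,
\end{align*}
with $(Y-y)_T=\phi^h$ and $(Y+y)_0=(Y-y)_0+2x$. These are a BDSDE and a time-reversed BDSDE, which we solve in this order. If the system is solvable for all $\phi$ at some $\theta$, then \eqref{stab} and the contraction principle for $(\zeta,y_T)\in M^2\times L^2$ extend this to all parameters within a fixed distance of $\theta$. Finitely many steps reach $\theta=1$.
\end{proof}

\section{Variational equations and the maximum principle for quadratic growth}

Let $u,v\in\U_{ad}$ and $E_\varepsilon=[\tau,\tau+\varepsilon]$. Let $u^\varepsilon$ be equal to $v$ on $E_\varepsilon$ and to $u$ elsewhere. Denote the states of $u$ and $u^\varepsilon$ by $\zeta$ and $\zeta^\varepsilon$, and put
\[
\Delta_t=(f,F)(t,\zeta_t,v_t)-(f,F)(t,\zeta_t,u_t).
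\]
The variational equation is the linear FBDSDE with coefficients $A_\zeta(t,\zeta_t,u_t)\zeta^1_t$, with $\Delta_t1_{E_\varepsilon}(t)$ added to $(f,F)$, and with $y^1_0=0$, $Y^1_T=h'(y_T)y^1_T$. Its solution is $\zeta^1$, and the remainder is $\tilde\zeta=\zeta^\varepsilon-\zeta-\zeta^1$.

\begin{lemma}\label{upper}
Under (H1)--(H3), for a.e.\ $\tau$ we have $\|\zeta^1\|_*^2=O(\varepsilon^2)$ and $\|\tilde\zeta\|_*^2=o(\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $\tau\in(0,T)$ be a Lebesgue point of $t\mapsto\Delta_t\in L^2(\Omega)$ at which $\Delta_\tau$ is $\F_\tau$-measurable. The first bound follows from \eqref{stab} and Minkowski's inequality.

We claim that $(\zeta^1,y^1_T)/\varepsilon$ converges in $M^2\times L^2$. Put $\bar\Delta=\E[\Delta_\tau\mid\F^W_{0,\tau}\vee\F^B_{\tau+a,T}]$, which tends to $\Delta_\tau$ in $L^2$ as $a\downarrow0$. For $\varepsilon<a$, replacing $\Delta_t$ by $\bar\Delta$ changes $\zeta^1/\varepsilon$ by at most $C\|\Delta_\tau-\bar\Delta\|_2+o(1)$ in the norm $\|\cdot\|_*$. It therefore suffices to prove the claim for $\bar\Delta=(\bar\Delta^f,\bar\Delta^F)$. For $\varepsilon'<\varepsilon<a$ let
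\[
r_t=\int_0^t\big(1_{E_\varepsilon}/\varepsilon-1_{E_{\varepsilon'}}/\varepsilon'\big)\,\dd s .
\]
Then $|r|\le1_{E_\varepsilon}$. Subtract $(r_t\bar\Delta^f,-r_t\bar\Delta^F,0,0)$ from the difference of the two normalized solutions. What is left solves the linearized system with a forcing of $M^2$ norm $O(\sqrt\varepsilon)$. So \eqref{stab} proves the claim.

The process $\zeta+\zeta^1$ solves \eqref{state} for the control $u^\varepsilon$ up to the error
\[
A(t,\zeta+\zeta^1,u^\varepsilon)-A(t,\zeta,u^\varepsilon)-A_\zeta(t,\zeta,u)\zeta^1
\]
and a similar terminal error. This error is $\zeta^1$ multiplied by a bounded matrix which tends to zero in measure. By the claim, $|\zeta^1/\varepsilon|^2$ and $|y^1_T/\varepsilon|^2$ are uniformly integrable along every sequence $\varepsilon\to0$. Both errors thus have norm $o(\varepsilon)$, and \eqref{stab} gives the second bound.
\end{proof}

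As in \cite{ZS}, the Hamiltonian is $H=Qf-PF-\bar P\cdot G+\bar Q\cdot g+\ell$, and the adjoint equation along $(\zeta,u)$ is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
\dd P&=-H_Y\,\dd t-H_Z\,\dd W-\bar P\,\db B, & P_0&=-\gamma'(Y_0),\\
\dd Q&=-H_y\,\dd t-H_z\,\db B+\bar Q\,\dd W, & Q_T&=-h'(y_T)P_T+\Phi'(y_T).
\end{aligned}
\right.
\end{equation}
In the unknowns $(P,-Q,\bar P,-\bar Q)$ it satisfies (H3). Hence it has a unique solution whenever its data are square integrable. Write $H(t,v)$ for the Hamiltonian along $\zeta$ and this solution. The maximum principle is the assertion
\begin{equation}\label{mp}
H(t,v)\ge H(t,u_t)\quad\text{for all }v\in\U,\qquad \dd t\otimes\dd\PP\text{-a.e.}
\end{equation}

\begin{theorem}\label{positive}
Under (H1)--(H3) and (H4)$_2$, every optimal control $u$ satisfies \eqref{mp}.
\end{theorem}

\begin{proof}
By linear growth and Vitali's theorem, the average of $\ell_\zeta(t,\cdot,u^\varepsilon)$ over the segment from $\zeta$ to $\zeta^\varepsilon$ tends to $\ell_\zeta(t,\zeta,u)$ in $M^2$. The same argument applies to $\Phi'$ and $\gamma'$. Lemma \ref{upper} then gives, for a.e.\ $\tau$,
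\begin{align*}
0\le J(u^\varepsilon)-J(u)={}&\E\Big[\int_0^T\ell_\zeta\cdot\zeta^1\,\dd t+\Phi'(y_T)y^1_T+\gamma'(Y_0)Y^1_0\Big]\\
&+\E\int_{E_\varepsilon}\big(\ell(t,\zeta_t,v_t)-\ell(t,\zeta_t,u_t)\big)\,\dd t+o(\varepsilon).
\end{align*}
By \eqref{ito} for $Qy^1+PY^1$, the right side equals $\E\int_{E_\varepsilon}(H(t,v_t)-H(t,u_t))\,\dd t+o(\varepsilon)$. So $\E H(\tau,v_\tau)\ge\E H(\tau,u_\tau)$ for a.e.\ $\tau$. For $a\in\U$, take $v_t=a$ where $H(t,a)<H(t,u_t)$ and $v_t=u_t$ elsewhere. This shows that the first set is null. Finally let $a$ run through a countable dense subset of $\U$.
\end{proof}

\section{Linear systems without higher moments}

From now on $T=3$ and $l=d$. Consider
\begin{equation}\label{lin}
\left\{
\begin{aligned}
\dd y&=-Y\,\dd t+(\Lambda z-\Gamma_1Z-\mu Z)\,\dd W-z\,\db B, & y_0&=0,\\
\dd Y&=-(y+\phi_t)\,\dd t-(\Lambda Z+\Gamma_2z+\mu z)\,\db B+Z\,\dd W, & Y_3&=y_3 .
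\end{aligned}
\right.
\end{equation}
Here $0<\mu\le1$, the constant matrix $\Lambda$ is symmetric, $\Gamma_1,\Gamma_2$ are constant and skew-symmetric, and $\phi\in M^2$ vanishes on $[0,2)$. For $\phi=0$ we have
\[
\langle A(\zeta),\zeta\rangle=-y^2-Y^2-\mu|z|^2-\mu|Z|^2,
\]
so (H3) holds and \eqref{lin} has a unique solution.

\begin{example}\label{systems}
We treat two choices together.

\emph{System I}: $d=2$, $\Lambda=\diag(2,\frac12)$ and $\Gamma_1=\Gamma_2=0$.

\emph{System II}: $d=5$, $\Lambda$ is one half of the identity, and
\[
\Gamma_1=\diag(J_0,-2J_0,0),\qquad \Gamma_2=\diag(-\tfrac74J_0,\tfrac78J_0,0),\qquad J_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
In System II, $g$ has Lipschitz constant $\frac12$ in $z$ and $G$ has Lipschitz constant $\frac12$ in $Z$.
\end{example}

In both systems $\mathbf C^d$ has an orthonormal basis $(\mathbf e_j)$ of common eigenvectors of $\Lambda,\Gamma_1,\Gamma_2$. In System I it is the standard basis. In System II we let $\mathbf e_1,\mathbf e_2$ be eigenvectors of $J_0$ with eigenvalue $i$ in the first and second planes, $\mathbf e_3,\mathbf e_4$ their complex conjugates, and $\mathbf e_5$ the last coordinate vector. Write $z=\sum z^j\mathbf e_j$, and likewise for $Z,g,G$. Put $W^j=\mathbf e_j\cdot W$ and $B^j=\mathbf e_j\cdot B$, where the dot product is bilinear. On $[0,2]$ the column $X=(y,Y)^\top$ satisfies
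\begin{equation}\label{X}
\dd X=DX\,\dd t+\sum_jR_jV^j\,\dd W^j-\sum_jV^j\,\db B^j,\qquad V^j=(z^j,G^j)^\top,
\end{equation}
where
\[
D=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad
R_j=\frac1{a_j}\begin{pmatrix}a_j^2+b_jc_j&-b_j\\-c_j&1\end{pmatrix}.
\]
Here $a_j,b_j,c_j$ are the eigenvalues of $\Lambda$, $\Gamma_1+\mu$, $\Gamma_2+\mu$ on $\mathbf e_j$. Indeed, the relations $g^j=a_jz^j-b_jZ^j$ and $G^j=a_jZ^j+c_jz^j$ say that $(g^j,Z^j)^\top=R_jV^j$.

Let $R_j^0$ be the value of $R_j$ at $\mu=0$. In System I,
\begin{equation}\label{R1}
R_1^0=\diag(2,\tfrac12),\qquad R_2^0=\diag(\tfrac12,2).
\end{equation}
In System II,
\begin{equation}\label{R2}
R_2^0R_1^0=\begin{pmatrix}4&4i\\-\frac74i&2\end{pmatrix}\begin{pmatrix}4&-2i\\\frac72i&2\end{pmatrix}=\diag(2,\tfrac12)=R_4^0R_3^0,\qquad R_5^0=\diag(\tfrac12,2).
\end{equation}

We write chaos expansions in Guichardet's notation; see \cite{Meyer}. A \emph{configuration} is a finite set $\omega=\{(t_1,j_1),\dots,(t_n,j_n)\}$ with $t_1<\dots<t_n$. We use Lebesgue measure in the times and counting measure in the labels, and the empty configuration has mass one. Every complex square integrable functional $\xi$ of $(W,B)$ has a kernel $\hat\xi(\alpha,\beta)$, where the configurations $\alpha$ and $\beta$ list the differentials $\dd W^j$ and $\dd B^j$ of its iterated integrals. The map $\xi\mapsto\hat\xi$ is unitary. If $\xi$ is $\F_t$-measurable, its kernel vanishes unless $\alpha$ lies before $t$ and $\beta$ after $t$.

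For a configuration $\omega$ in an interval $I=[t_0,t_{n+1}]$ put
\[
\Pi_I(\omega)=e^{(t_{n+1}-t_n)D}R_{j_n}e^{(t_n-t_{n-1})D}\cdots R_{j_1}e^{(t_1-t_0)D}.
\]
A \emph{test variable on $I$} is a complex functional $\chi$ of the increments of $W$ on $I$ with a finite chaos expansion. Let $\T_I\chi$ be the matrix-valued functional of the increments of $B$ on $I$ whose kernel is $\overline{\Pi_I(\omega)}\,\hat\chi(\omega,\emptyset)$. If consecutive intervals $I_1,\dots,I_m$ partition $I$ and $\chi^{(j)}$ is a test variable on $I_j$, then
\begin{equation}\label{mult}
\T_I(\chi^{(1)}\cdots\chi^{(m)})=(\T_{I_m}\chi^{(m)})\cdots(\T_{I_1}\chi^{(1)}),
\end{equation}
and the factors are independent.

\begin{lemma}\label{transfer}
The solution of \eqref{lin} satisfies $\E[\chi X_2]=\E[(\T_{[1,2]}\chi)X_1]$ for every test variable $\chi$ on $[1,2]$.
\end{lemma}

\begin{proof}
For $\psi\in M^2$, the kernel of $\int\psi\,\dd W^j$ at $(\alpha,\beta)$ is $\hat\psi_s(\alpha\setminus\{(s,j)\},\beta)$ if the last point of $\alpha$ has the form $(s,j)$, and is zero otherwise. The same rule holds for $\int\psi\,\db B^j$ with the first point of $\beta$. Both rules are clear for $\psi=\xi1_{(r,r']}$ with $\xi$ measurable for $\F^W_{0,r}\vee\F^B_{r',T}$, and they extend by isometry.

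Let $\omega$ have $n$ points in $[t_0,t_{n+1}]=[1,2]$. Let $\alpha_k$ consist of its first $k$ points and $\beta_k$ of the others. Put
\[
x_k(t)=\hat X_t(\alpha_k,\beta_k)\quad(0\le k\le n),\qquad w_k=\hat V^{j_k}_{t_k}(\alpha_{k-1},\beta_k)\quad(1\le k\le n).
\]
Take kernels in the integrated form of \eqref{X}, and use the resulting identity to fix the version of $\hat X_t$. For a.e.\ $\omega$ and all $t\in[1,2]$ we get
\[
x_k(t)=x_k(1)+\int_1^tDx_k(s)\,\dd s+1_{\{t>t_k\}}R_{j_k}w_k-1_{\{t>t_{k+1}\}}w_{k+1},
\]
where the terms with $w_0$ and $w_{n+1}$ are omitted. By adaptedness $x_k$ vanishes outside $[t_k,t_{k+1}]$. Hence $x_{k-1}(t_k-)=w_k$ and $x_k(t_k+)=R_{j_k}w_k$, while $x_k'=Dx_k$ on $(t_k,t_{k+1})$. Therefore
\[
\hat X_2(\omega,\emptyset)=\Pi_{[1,2]}(\omega)\hat X_1(\emptyset,\omega).
\]
Take complex conjugates, multiply by $\hat\chi(\omega,\emptyset)$ and integrate. Since $X$ is real, this gives the assertion.
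\end{proof}

We now choose the test variables. Fix a bounded function $k>0$ on $(1,2)$, with $k=1$ in System II. Divide $[1,2]$ into $n!$ intervals $c$, called \emph{cells}, on which the integrals $\int_ck^2$ are equal. In System I put
\[
\xi_c=\Big(\int_ck^2\Big)^{-1/2}\int_ck\,\dd W^1,\qquad \xi_c'=\Big(\int_ck^2\Big)^{-1/2}\int_ck\,\dd W^2 .
\]
In System II let $\Delta_1,\Delta_2,\Delta_3$ denote increments over the three consecutive thirds of $c$, and put
\[
\xi_c=\frac{3\sqrt2}{|c|}\re\big(\Delta_1W^1\,\Delta_2W^2\big),\qquad \xi_c'=\sqrt{3/|c|}\;\Delta_3W^5 .
\]
In either system these variables are real, independent and centered, with variance one and all moments finite. Their laws do not depend on $c$ or $n$. Set
\[
S_n=(n!)^{-1/2}\sum_c(\xi_c+\xi_c').
\]
In System I, $S_n$ does not depend on $n$ and equals
\[
S=\Big(\int_1^2k^2\Big)^{-1/2}\int_1^2k\,\dd(W^1+W^2).
\]

A \emph{block} is an interval $I$ made of $\nu$ consecutive cells. For $L>0$ and $s\in\mathbf C\setminus\{0\}$ define the test variable
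\[
\chi_s=e^{-L}\prod_{c\subset I}\big(1+is\sqrt{L/\nu}\,\xi_c\big)\big(1+is^{-1}\sqrt{L/\nu}\,\xi_c'\big).
\]
The next lemma splits $\chi_1$ into a part which is small in $L^q$ and a part whose image under $\T_I$ is small in $L^q$. This is where $q<2$ is used.

\begin{lemma}\label{block}
Let $1<q<2$ and $\kappa=2-q$. There is $K\ge2$, depending only on $q$, with the following property. For each integer $r\ge1$ there are $\epsilon_r\in(0,1]$ and $\nu_r$ such that, if
\[
4r/\kappa\le L\le5r/\kappa,\qquad \mu\le\epsilon_r,\qquad |I|\le\epsilon_r,\qquad \nu\ge\nu_r,
\]
then $\|\chi_1\|_q\le2$ and $\chi_1=\chi'+\chi''$, where $\chi',\chi''$ are test variables on $I$ with
\begin{equation}\label{split}
\|\chi''\|_q\le Ke^{-\kappa r/80},\qquad \|\T_I\chi'\|_q\le Ke^{-r/3},\qquad \|\T_I\chi''\|_q\le Ke^{6r/\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: norms.} For $\xi=\xi_c$ or $\xi_c'$ and complex $w\to0$, Taylor's formula gives
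\[
\E|1+w\xi|^q=1+\tfrac q2\big((q-1)(\re w)^2+(\im w)^2\big)+O(|w|^3).
\]
Write $s=e^{a+i\theta}$ and multiply over the cells. For large $\nu$ we obtain, uniformly in $\frac12\le|s|\le2$ and in the allowed $L$,
\begin{equation}\label{norm}
\|\chi_s\|_q\le2\exp\big\{L\big[(1-\kappa\sin^2\theta)\cosh2a-1\big]\big\}.
\end{equation}
In particular $\|\chi_1\|_q\le2$.

\emph{Step 2: the splitting.} Let $\Theta(s)=\frac{2\kappa}{17}(2-s^2-s^{-2})$. Then $\Theta(1)=0$ and
\begin{equation}\label{weight}
\re\Theta(s)=\tfrac{4\kappa}{17}(1-\cosh2a)+\tfrac{8\kappa}{17}\cosh2a\,\sin^2\theta .
\end{equation}
Define
\begin{equation}\label{contour}
\chi'=\frac1{2\pi i}\oint e^{L\Theta(s)}\Big(\sum_{j=-r}^rs^j\Big)\chi_s\,\frac{\dd s}s,\qquad \chi''=\chi_1-\chi' .
\end{equation}
Since $\chi_s$ is a Laurent polynomial in $s$, any circle centered at $0$ may be used.

Take the circle $|s|=e^a$ with $a=\kappa/40$, and write $s^{-1}\sum_{j=-r}^rs^j=(s^r-s^{-r-1})/(s-1)$. Move the integral containing $s^r$ to $|s|=e^{-a}$. The residue at $s=1$ is $\chi_1$, so
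\[
\chi''=\frac1{2\pi i}\oint_{|s|=e^a}e^{L\Theta}\frac{s^{-r-1}}{s-1}\chi_s\,\dd s-\frac1{2\pi i}\oint_{|s|=e^{-a}}e^{L\Theta}\frac{s^r}{s-1}\chi_s\,\dd s .
\]
On both circles \eqref{norm} and \eqref{weight} give
\[
|e^{L\Theta}|\,\|\chi_s\|_q\le2e^{L(\cosh2a-1)}\le2e^{4La^2}\le2e^{ra/2}.
\]
Hence $\|\chi''\|_q\le C_\kappa e^{-ra/2}$, which is the first bound in \eqref{split}.

\emph{Step 3: the case $\mu=0$, $D=0$.} Define $\T^0$ like $\T_I$, with $\Pi^0(\omega)=R^0_{j_n}\cdots R^0_{j_1}$ in place of $\Pi_I(\omega)$. Expand $\chi_s$ into monomials. By \eqref{R1} or \eqref{R2}, each factor $\xi_c$ contributes $\diag(2,\frac12)$ to $\Pi^0$, and each factor $\xi_c'$ contributes $\diag(\frac12,2)$. In System II this uses the fact that no other point lies between the two points of $\xi_c$. Thus, with $W$ replaced by $B$ on the right,
\[
\T^0\chi_s=\diag(\chi_{2s},\chi_{s/2}).
\]
To estimate the first entry of $\T^0\chi'$ use the circle $|s|=\frac12$ in \eqref{contour}, and for the second use $|s|=2$. On these circles $\cosh2a=\frac{17}8$, so
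\[
\re\Theta=-\tfrac{9\kappa}{34}+\kappa\sin^2\theta,\qquad \Big|\sum_{j=-r}^rs^j\Big|\le2^{r+1}.
\]
The subscript $2s$, respectively $s/2$, has modulus one. By \eqref{norm}, the entry of $\T^0\chi_s$ in question has norm at most $2e^{-L\kappa\sin^2\theta}$. Consequently
\[
\|\T^0\chi'\|_q\le8\cdot2^re^{-9\kappa L/34}\le8\,(2e^{-18/17})^r\le8e^{-r/3}.
\]
Also $\|\T^0\chi_1\|_q\le4e^{9L/8}\le4e^{6r/\kappa}$ by \eqref{norm}, and so $\|\T^0\chi''\|_q\le12e^{6r/\kappa}$.

\emph{Step 4: perturbation.} Replacing the factors one at a time gives
\[
|\Pi_I(\omega)-\Pi^0(\omega)|\le C_0^{\#\omega+1}(\mu+|I|)
\]
with an absolute constant $C_0\ge1$. The monomials of $\chi_s$ are orthogonal, and a monomial of degree $j$ lies in a single chaos of order at most $2j$. Hence, for $|s|=1$,
\[
\|(\T_I-\T^0)\chi_s\|_2\le C_0(\mu+|I|)(1+C_0^4L/\nu)^{\nu}\le C_0e^{C_0^4L}(\mu+|I|).
\]
Use the unit circle in \eqref{contour}. It follows that $(\T_I-\T^0)\chi'$ and $(\T_I-\T^0)\chi''$ have $L^2$ norms, and thus $L^q$ norms, at most $C_{r,\kappa}(\mu+|I|)$, uniformly in $\nu$. Choose $\epsilon_r$ so that this is at most $e^{-r/3}$.
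\end{proof}

For the solution of \eqref{lin} put
\[
b=\E[Y_2-y_2\mid\F^W_{1,2}],\qquad \bar X=\E[X_1\mid\F^B_{1,2}].
\]

\begin{lemma}\label{fourier}
For every $p>2$ there is $\mu_p\in(0,1]$ such that the following holds when $0<\mu\le\mu_p$. There are positive constants $C,c_0,\lambda_0$ and integers $n(\lambda)$, all independent of $\phi$, such that
\begin{equation}\label{decay}
\big|\E[b\,e^{\pm i\lambda S_n}]\big|\le Ce^{-c_0\lambda^2}\big(\|b\|_p+\|\bar X\|_p\big)\qquad\text{for }\lambda\ge\lambda_0,\ n\ge n(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{block} with $q=p/(p-1)$. Put $\vartheta=\kappa^2/(\kappa^2+560)$. Fix $r$ so large that $3Ke^{-\vartheta r/3}\le e^{-1}$, and let $\mu_p=\epsilon_r$. We may assume that $N=\|b\|_p+\|\bar X\|_p$ is finite.

Given $\lambda$, let $m=\lfloor\kappa\lambda^2/(4r)\rfloor$ and $L=\lambda^2/m$. Divide $[1,2]$ into $m$ intervals $I_j$ with equal integrals of $k^2$. If $\lambda$ is large, then $L\in[4r/\kappa,5r/\kappa]$, and $|I_j|\le\epsilon_r$ because $k>0$. If $n$ is then large, each $I_j$ is a block of $n!/m\ge\nu_r$ cells. Let $\chi_j',\chi_j''$ be the variables of Lemma \ref{block} on $I_j$, and consider the polynomial
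\[
\Psi(w)=\E\Big[b\prod_{j=1}^m(\chi_j'+w\chi_j'')\Big].
\]
On the circle $|w|=e^{\kappa r/80}$ each factor has $L^q$ norm at most $2+2K\le3K$. H\"older's inequality and independence give
\[
|\Psi(w)|\le N(3K)^m .
\]
On the circle $|w|=e^{-7r/\kappa}$ we have $\|\T_{I_j}(\chi_j'+w\chi_j'')\|_q\le2Ke^{-r/3}$. Lemma \ref{transfer} and \eqref{mult} give
\[
|\Psi(w)|\le2N(2Ke^{-r/3})^m .
\]
In Hadamard's three circles theorem at $|w|=1$, the inner circle has weight $\vartheta$. Hence
\[
|\Psi(1)|\le2N(3Ke^{-\vartheta r/3})^m\le2Ne^{-m}.
\]

Now $\Psi(1)=\E[b\,\Xi_n]$, where
\[
\Xi_n=e^{-\lambda^2}\prod_{c\subset[1,2]}\big(1+i\lambda\xi_c/\sqrt{n!}\big)\big(1+i\lambda\xi_c'/\sqrt{n!}\big).
\]
For real $x\to0$ and $\xi=\xi_c$ or $\xi_c'$ we have
\[
\E|1+ix\xi|^2=1+x^2,\qquad \E[(1+ix\xi)e^{-ix\xi}]=1+\tfrac12x^2+o(x^2).
\]
So $\E|\Xi_n|^2\to1$ and $\E[\Xi_ne^{-i\lambda S_n}]\to1$. Therefore $\|\Xi_n-e^{i\lambda S_n}\|_2\le e^{-m}$ for all large $n$. This proves \eqref{decay} with $c_0=\kappa/(4r)$ and the plus sign. The minus sign follows because $b$ is real.
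\end{proof}

\begin{theorem}\label{tails}
Let $p>2$ and $0<\mu\le\mu_p$. For each system of Example \ref{systems} there is an event $\Omega_0\in\F^W_{1,2}$ with $\PP(\Omega_0)\ge\frac12$ and the following property. Suppose that $\phi\in M^2$ is bounded and nonnegative, vanishes outside $[2,3]\times\Omega_0$, and is not a.e.\ zero. Then the solution of \eqref{lin} satisfies
\[
\eta:=\E[Y_0\mid\F^B_{1,2}]\notin L^p,
\]
and in particular $\E|Y_0|^p=\infty$. In System I one can take $\Omega_0=\{S>0\}$.
\end{theorem}

\begin{proof}
Stochastic integrals over $[0,1]$ have conditional mean zero given $\F^B_{1,2}$. So \eqref{X} and $y_0=0$ give
\begin{equation}\label{early}
\E[X_t\mid\F^B_{1,2}]=(-\sinh t,\cosh t)^\top\eta,\qquad 0\le t\le1 .
\end{equation}
Stochastic integrals over $[2,3]$ have conditional mean zero given $\F^W_{1,2}$. The process $Y-y$ has drift $Y-y-\phi$ and vanishes at time $3$. Hence
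\[
b=\int_2^3e^{2-t}\,\E[\phi_t\mid\F^W_{1,2}]\,\dd t .
\]
Thus $b$ is bounded and nonnegative, vanishes outside $\Omega_0$, and has $\E b>0$. If $\eta$ were in $L^p$, the right side of \eqref{decay} would be finite by \eqref{early}. We choose $\Omega_0$, independently of $\phi$, so that this forces $\E b=0$.

\emph{System I.} Take $\Omega_0=\{S>0\}$. By \eqref{decay}, the finite measure $\E[b\,1_{\{S\in\,\cdot\}}]$ has a Fourier transform of order $e^{-c_0\lambda^2}$. It therefore has a density which extends to an entire function. This density vanishes on $(-\infty,0)$, so it is zero, and $\E b=0$.

\emph{System II.} As in Menshov's correction theorem, we approximate the constant $1$ outside a small set by sums of high frequencies. Let $U_j$ be one minus the Fej\'er kernel:
\[
U_j(x)=-\sum_{0<|a|<j}\Big(1-\frac{|a|}j\Big)e^{iax}.
\]
Then $U_j\to1$ locally uniformly on $(0,2\pi)$. By the central limit theorem, $S_n$ converges in law to a centered Gaussian variable $S_\infty$ of variance $2$. The densities of $jS_\infty$ modulo $2\pi$ are bounded uniformly in $j\ge1$, so $\PP(U_j(jS_\infty)\le\frac12)\to0$. For $j\ge\lambda_0$ we can therefore choose $n_j\ge\max_{0<a<j}n(aj)$ such that
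\[
\PP\big(U_j(jS_{n_j})\le\tfrac12\big)\to0 .
\]
Choose an infinite set $\mathcal J$ of indices over which these probabilities sum to at most $\frac12$, and put
\[
\Omega_0=\bigcap_{j\in\mathcal J}\big\{U_j(jS_{n_j})>\tfrac12\big\}.
\]
For $j\in\mathcal J$, \eqref{decay} gives
\[
\tfrac12\E b\le\E[b\,U_j(jS_{n_j})]\le2jCe^{-c_0j^2}\big(\|b\|_p+\|\bar X\|_p\big).
\]
Letting $j\to\infty$ yields $\E b=0$.
\end{proof}

\section{Failure of the maximum principle in global form}

We can now show that the exponent $2$ in Theorem \ref{positive} cannot be raised.

\begin{theorem}\label{main}
Let $p>2$ and $0<\mu\le\mu_p$. Take either system of Example \ref{systems}, and let $\Omega_0$ be as in Theorem \ref{tails}. Let $\{0,1\}\subset\U\subset[0,1]$. Consider the control system \eqref{lin} with
\[
\phi_t=\varrho_tv_t,\qquad \varrho=1_{[2,3]\times\Omega_0},\qquad J(v)=\E\Big[|Y_0|^p-\int_0^3v_t\,\dd t\Big]\in[-3,\infty].
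\]
This problem satisfies (H1)--(H3) and (H4)$_p$. It has a unique optimal control $u$, whose cost is finite, and the adjoint equation along $u$ has a unique solution in $M^2$. Nevertheless
\[
H(t,1)=H(t,u_t)-1\qquad\text{on }[2,3]\times\Omega_0 .
\]
So \eqref{mp} fails on a set of $\dd t\otimes\dd\PP$ measure at least $\frac12$.
\end{theorem}

\begin{proof}
Condition (H3) was checked after \eqref{lin}, and the other assumptions are clear. Let $v\in\U_{ad}$. If $\varrho v$ is not a.e.\ zero, then $J(v)=\infty$ by Theorem \ref{tails}. If $\varrho v=0$, the state is zero and $J(v)=-\E\int_0^3v_t\,\dd t$. The unique optimal control is therefore $u=1-\varrho$.

Along $u$ we have $\gamma'(Y_0)=0$, $\Phi'=0$ and $\ell_\zeta=0$. By Proposition \ref{wp}, the only solution of \eqref{adj} is zero. Hence $H(t,v)=-v$, while $u=0$ on $[2,3]\times\Omega_0$.
\end{proof}

\begin{remark}
For $\U=[0,1]$ the problem is convex, and the local condition $H_v(t,u_t)(v-u_t)\ge0$ of \cite{ZS2} fails too. For $p=4$ the cost is a polynomial.
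\end{remark}

\begin{remark}
The backward noise is essential to the example. Delete $B$ and $z$ from System I. Then $Y-y$ solves a linear backward equation with bounded data, and $y+\mu Y$ solves an ordinary differential equation. So $y$ and $Y$ are bounded, uniformly over all controls.
\end{remark}

\section{Applications to the order of the variational estimates}

Finally we show that the exponent $2$ for the remainder in Lemma \ref{upper} cannot be raised, even for smooth deterministic coefficients and constant controls.

\begin{theorem}\label{order}
For every $\delta>0$ there is a system \eqref{state} with scalar $y,Y$, with $d=l=2$, $T=3$ and $\U=\{0,1\}$, which satisfies (H1)--(H3) and has the following properties. Its coefficients are deterministic and $C^\infty$, and their derivatives of every positive order in the state variables are bounded. For $u\equiv0$, $v\equiv1$ and every $\tau\in(2,3)$,
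\[
\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-2-\delta}\,\E\int_0^3|\zeta^\varepsilon_t-\zeta_t-\zeta^1_t|^2\,\dd t=\infty .
\]
Moreover $\E|Y_0^1|^{2+\delta}=\infty$ for every $\varepsilon\in(0,3-\tau)$.
\end{theorem}

\begin{proof}
Put $p=2+\delta/2$, $\mu=\mu_p$ and $\Lambda=\diag(2,\frac12)$. Choose smooth functions on $\R$, with bounded derivatives of every positive order, as follows.
\begin{itemize}
\item $\rho$ takes values in $[0,1]$ and is positive exactly on $(0,1)$.
\item $\varphi$ is bounded, nonnegative, nondecreasing, and positive exactly on $(0,\infty)$, with $\varphi'\le e^{-3}$.
\item $\psi$ is convex and vanishes on $[-1,1]$, with $|\psi'|\le1$ and $\psi(x)\ge|x|-2$.
\end{itemize}
Let $\sigma_t=\rho(t-1)(\mathbf e_1+\mathbf e_2)$, $x=0$, $h(y)=y$, and
\begin{equation}\label{smooth}
\begin{aligned}
f&=-Y, & g&=\sigma_t+\Lambda z-\mu(Z-\sigma_t),\\
F&=y+v\rho(t-2)\varphi(e^ty),\quad & G&=\Lambda(Z-\sigma_t)+\mu z+\mu\rho(t)\psi(Y)\mathbf e_1 .
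\end{aligned}
\end{equation}
Since $\varphi$ is nondecreasing and $|\psi'|\le1$, (H3) holds with the constant $\mu/2$. The control $u\equiv0$, which is optimal for the cost $\E\int_0^3v_t\,\dd t$, has the state
\[
y_t=Y_t=\int_0^te^{s-t}\sigma_s\,\dd W_s,\qquad z_t=0,\qquad Z_t=\sigma_t .
\]
This state vanishes on $[0,1]$, so the term with $\psi$ affects neither it nor the linearization. Take $k(t)=e^t\rho(t-1)$ in Section 4. For $t\ge2$ the variable $e^ty_t$ is a fixed positive multiple of $S$. The variational equation is therefore System I with
\[
\phi_t=\rho(t-2)1_{E_\varepsilon}(t)\,\xi,\qquad \xi=\varphi(e^2y_2),
\]
where $\xi$ is bounded, nonnegative, and positive exactly on $\{S>0\}$. Theorem \ref{tails} gives $\E[Y^1_0\mid\F^B_{1,2}]\notin L^p$, which proves the last assertion.

Suppose that $\phi_t=a(t)\xi$ in \eqref{lin}, where $a$ is deterministic, supported in $[2,3]$, and $\int_2^3e^{-t}a(t)\,\dd t=0$. Then the solution vanishes on $[0,2]$. Indeed, with $z=Z=0$, the ordinary differential equation started from zero meets the terminal condition, and the solution is unique. By linearity and \eqref{early}, there is thus a variable $\eta_*\notin L^p$, not depending on $\varepsilon$, such that
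\begin{equation}\label{scale}
\E[Y^1_t\mid\F^B_{1,2}]=c_\varepsilon\eta_*\cosh t\quad(0\le t\le1),\qquad c_\varepsilon=\int_{E_\varepsilon}e^{2-t}\rho(t-2)\,\dd t .
\end{equation}
Note that $c_\varepsilon/\varepsilon$ has a positive limit.

On $[0,1]$ the remainder satisfies
\[
\dd\tilde Y=-\tilde y\,\dd t-\big(\Lambda\tilde Z+\mu\tilde z+\mu\rho\,\psi(Y^\varepsilon)\mathbf e_1\big)\,\db B+\tilde Z\,\dd W .
\]
Integrate $\dd(\rho\tilde Y)$ over $[0,1]$. The boundary terms vanish, and It\^o's isometry gives
\[
\E\int_0^1\rho(t)^4\psi(Y^\varepsilon_t)^2\,\dd t\le C\|\tilde\zeta\|^2 .
\]
Since $Y^\varepsilon=Y^1+\tilde Y$ on $[0,1]$ and $\psi$ is Lipschitz, the same bound holds with $Y^1$ in place of $Y^\varepsilon$. The function $\psi^2$ is convex, and it is at least $1$ outside $(-3,3)$. Jensen's inequality and \eqref{scale} now give
\[
\PP\big(|\eta_*|\ge3/c_\varepsilon\big)\le C\|\tilde\zeta\|^2 .
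\]
If $\|\tilde\zeta\|^2$ were $O(\varepsilon^{2+\delta})$, then $\PP(|\eta_*|\ge x)$ would be $O(x^{-2-\delta})$ as $x\to\infty$. This would put $\eta_*$ in $L^p$, a contradiction.
\end{proof}

\begin{remark}
The random gain in Theorem \ref{main} can be removed if $y$ and $Y$ are allowed to be two-dimensional. Let the first pair $(y,Y)$ solve \eqref{smooth} with $v=0$. Let the second pair solve System I with $\phi_t=v_t\rho(t-2)\varphi(e^ty_t)$, and apply the cost of Theorem \ref{main} to the second pair. The joint system has smooth deterministic coefficients, and it is monotone because $\varphi'\le e^{-3}$. The proofs of Proposition \ref{wp} and Theorem \ref{main} apply to it, the optimal control being the indicator of the set where the gain vanishes.
\end{remark}

\begin{remark}
Our systems depend on $p$, or on $\delta$, through the small constant $\mu$. We do not determine the critical moment of a fixed system. We also do not know whether Theorem \ref{order} holds under the contraction condition.
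\end{remark}

\end{document}
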